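# Short Proofs for Online Distributed Predicate Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A database query with $k$ expensive predicates can be modeled by a hypergraph whose vertices hide truth values that can be read at known costs. The task is to find the edges whose vertices are all true. Feder, Motwani, O'Callaghan, Panigrahy and Thomas proved that the best deterministic approximation ratio is $k$, both on one processor ("sum") and on $k$ dedicated processors with preemption ("partial max"). They also proved that ratio $O(k\log^2 k)$ can be achieved efficiently without preemption ("max"). We give a short, self-contained proof of these results. The three upper bounds come from one inequality. For the max problem, a double count replaces the original recurrence and its numerical base cases, and gives ratio $abk+1$ for any positive integers $a,b<k$ with $\binom{a+b}{a}\ge k$. This formula implies both of the earlier bounds for max. A separate short argument, which uses linear programming, lowers the ratio for max to $O(k\log k)$ in deterministic polynomial time.

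**Classification:** Online Algorithms, Query Optimization

## 1 Introduction

When a predicate calls for image analysis or a remote lookup, evaluating it may cost far more than deciding what to evaluate next. One attribute value can occur in many tuples, so a single negative answer may eliminate many of them. A query engine would like to spend little more than it would if it knew where the negative answers were.

Laber *et al.* [11] studied this problem for two predicates on two processors. Feder *et al.* [10] treated $k$ predicates, and their results later appeared in the journal article of Carmo *et al.* [8]. Our purpose is to simplify the proof of the main result of [10], its deterministic bounds for general $k$. All comparisons below are with the text of [10].

### 1.1 Problem Statement

Let $k\ge2$, and let $G=(V,E)$ be a hypergraph whose edges have at most $k$ vertices. Each vertex $v$ has a known cost $w(v)\ge0$ and a hidden value, true or false, which a query reveals. We write $w(A)=\sum_{v\in A}w(v)$. An edge is true when all its vertices are. An algorithm may stop once the queried vertices form a *certificate*: a set containing every vertex of each true edge, and a false vertex of each other edge.

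In the *sum* problem we pay the total cost of the queries. In the two parallel problems, $V$ is partitioned into $V_1,\dots,V_k$, and no edge has two vertices in the same part. Processor $j$ handles the vertices of $V_j$ one at a time, needing time $w(v)$ for $v$, and we pay the elapsed time. The *partial max* problem allows a query to be suspended and resumed. The *max* problem does not.

The offline optimum $\mathrm{OPT}$ is the minimum, over certificates $S$, of $w(S)$ for the sum problem and of $\max_j w(S\cap V_j)$ for the parallel problems. An online algorithm has *ratio* $\rho$ if it always pays at most $\rho\cdot\mathrm{OPT}$.

### 1.2 Summary of Results

The result we reprove consists of Theorems 11–15 of [10], and has three parts.

- In all three problems, no deterministic algorithm has ratio below $k$, even for disjoint edges and unit costs.
- Sum and partial max have efficient deterministic algorithms with ratio $k$.
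- Max has efficient deterministic algorithms with ratio $k^2-k+1$ and, for $k\ge13$, with ratio $k(2\log_5(k-1)+c_k)^2+1$, where $0.2229<c_k<0.5177$.

Sections 2–5 prove all of this from the definitions, with $c_k$ replaced by $0$. The algorithms run in linear time for fixed $k$, so they also give the linear-time 2-approximations for bipartite graphs.

The principal simplification concerns the max problem. The proof in [10] recursively splits the phases of the algorithm into five groups. It chooses a pair of conjugate parameters at each level, solves the resulting recurrence, and treats a range of base cases by a second decomposition and a numerical check. We keep the phases, and the idea of querying a vertex before it is fully paid for. We then need only one threshold and a double count. The count uses binary labels with a fixed number of ones, a device from the private counting mechanism of Andersson and Pagh [2] that is closely related to the binomial transform of Bentley and Saxe [4].

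For the parallel lower bound, we replace the induction of [10] by the standard adversary from the theory of evasive graph properties (see [5]) and one exchange along a cycle. For the two upper bounds of $k$ we claim no new idea. As in [10], they rest on the pricing method of Bar-Yehuda and Even [3], whose analysis we isolate in Lemma 2.

Section 6 is not needed for the above. It improves the polynomial-time ratio for max to $4k(1+\ln 2k)$; we know of no earlier polynomial-time bound of order below $k\log^2k$. Section 7 lists the remaining questions.

## 2 Preliminaries

Vertices of cost zero can be queried at the outset, so we assume that every unqueried vertex has positive cost. Throughout, $S$ is an optimal certificate. Thus $w(S)=\mathrm{OPT}$ for the sum problem, and $w(S)\le k\cdot\mathrm{OPT}$ for the parallel problems.

Call an edge *open* if it has an unqueried vertex and none of its vertices has been found false. An algorithm is finished exactly when no edge is open. The first lemma says that an open edge supplies a witness set in the sense of Bruce *et al.* [7].

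**Lemma 1** *Every open edge contains an unqueried vertex of $S$.*

PROOF: If the edge is true, it lies inside $S$. Otherwise $S$ contains one of its false vertices, which is unqueried because the edge is open. ■

Give each vertex an *account* $p(v)$, initially $0$, and call $v$ *paid* when $p(v)=w(v)$. A *step* on an open edge $e$ adds
$$\delta=\min\{w(v)-p(v): v\in e \text{ unqueried}\}$$
to the account of every unqueried vertex of $e$. We call $\delta$, which may be zero, the *length* of the step. After the step some unqueried vertex of $e$ is paid, and no account exceeds its cost.

**Lemma 2** *In any sequence of steps and queries, the total length $Y$ of the steps is at most $w(S)$.*

PROOF: By Lemma 1, each step adds its length to some account in $S$. Hence $Y\le\sum_{v\in S}p(v)\le w(S)$. ■

## 3 Deterministic Algorithm for the Sum Problem

A *$k$-matching* is a hypergraph made of pairwise disjoint edges of size $k$. We begin with the lower bound of [10].

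**Theorem 1** *No deterministic algorithm for the sum problem has ratio below $k$, even on a $k$-matching with unit costs.*

PROOF: In each edge, answer true to the first $k-1$ queries and false to the last. The algorithm queries $k$ vertices per edge, while a certificate needs one. ■

The algorithm that attains this bound takes the edges in any order. While the current edge is open, it performs a step on that edge and queries the newly paid vertices. Each step takes $O(k)$ operations and leads to a new query, so the algorithm uses $O(k|V|+\sum_{e\in E}|e|)$ operations.

**Theorem 2** *This algorithm has ratio $k$ for the sum problem.*

PROOF: Only paid vertices are queried, and a step feeds at most $k$ accounts. The cost is therefore at most $kY\le k\,w(S)$. ■

## 4 Deterministic Algorithm for the Partial Max Problem

**Theorem 3** *For every integer $r\ge1$, no deterministic algorithm for max or partial max has ratio below $k$ on the $k$-matching with $rk$ edges and unit costs.*

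PROOF: Arrange the vertices in an array whose rows are the edges and whose columns are the parts $V_j$. A *selection* is a set with one cell in each row and $r$ cells in each column. It *survives* as long as none of its cells has been answered true. The adversary answers true whenever this leaves a surviving selection, and false otherwise; simultaneous queries are answered in any order. Thus some selection always survives, and every surviving selection contains all cells answered false.

When the algorithm stops, take a surviving selection $M$ and let its cells be the only false ones. This agrees with the answers and gives $\mathrm{OPT}=r$. Every certificate contains $M$, so all of $M$ has been queried and answered false. Hence $M$ is the only surviving selection.

Suppose that each column $j$ has an unqueried cell $c_j$. Let $m_j$ be the cell of $M$ in the row of $c_j$, and draw an arrow from column $j$ to the column of $m_j$. The arrows contain a directed cycle. The cells $m_j$ along it lie in distinct columns, and hence in distinct rows. Replacing each of them by $c_j$ gives a second surviving selection, a contradiction. So some column was queried completely, which took time $rk=k\cdot\mathrm{OPT}$. ■

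**Theorem 4** *The algorithm of Section 3, with its steps executed in real time, has ratio $k$ for the partial max problem.*

PROOF: Execute a step of length $\delta$ by working for time $\delta$ on all unqueried vertices of the edge, each on its own processor. A query then finishes exactly when its vertex becomes paid. The elapsed time is $Y\le w(S)\le k\cdot\mathrm{OPT}$. ■

The same proof covers the variant in [10] with $r$ processors and up to $s$ vertices of an edge on each. The time is at most $sY\le s\,w(S)\le rs\cdot\mathrm{OPT}$.

## 5 Deterministic Algorithm for the Max Problem

Without preemption, steps are again only bookkeeping. A *phase* performs one step on each open edge, with no queries in between. Afterwards every open edge has a paid, unqueried vertex. If all paid vertices are queried after each phase, then every open edge loses an unqueried vertex each time. After $k-1$ phases each open edge has just one left. By Lemma 1 these last vertices lie in $S$, so we can finish in further time at most $\mathrm{OPT}$.

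It remains to query the paid vertices on time. A vertex may collect most of its cost early and become paid only in a much later, very short phase. We therefore query some vertices in advance.

**Theorem 5** *Let $a,b<k$ be positive integers with $\binom{a+b}{a}\ge k$. The max problem has a deterministic algorithm with ratio $abk+1$. Its running time is polynomial, and linear for fixed $k$.*

PROOF: Let $z_1<\dots<z_k$ be the lexicographically first $k$ binary words with $a$ ones and $b$ zeros. For a binary word $u$, define the *block* of phases
$$B_u=\{\,i\le k-1 : z_i \text{ begins with } u0\,\}.$$
Run $k-1$ phases under the following rule, and then finish as above.

> When the last phase of a nonempty block ends, query every unqueried vertex $v$ that received at least $w(v)/a$ during that block. Wait for the answers before continuing.

*All paid vertices are queried after each phase.* A word $z_t$ precedes $z_{i+1}$ exactly when, at their first difference, $z_t$ has a zero and $z_{i+1}$ has a one. So $\{1,\dots,i\}$ is the union of the $a$ blocks $B_u$ for which $z_{i+1}$ begins with $u1$. A vertex $v$ paid by the end of phase $i$ received at least $w(v)/a$ in one of these blocks. That block has ended, so the rule has queried $v$.

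*The rule takes total time at most $abY$.* Let $Y_u$ be the total length of the steps in $B_u$. A step feeds at most one account in each $V_j$, so during $B_u$ the accounts in $V_j$ receive at most $Y_u$ in all. The queries made for $B_u$ therefore take time at most $aY_u$ on each processor. Phase $i$ belongs to $B_u$ for exactly $b$ words $u$, one for each zero of $z_i$. Hence $\sum_u aY_u=abY$.

By Lemma 2, the total time is at most $ab\,w(S)+\mathrm{OPT}\le(abk+1)\,\mathrm{OPT}$. The bookkeeping consists of $k-1$ scans of the edges and one scan of the vertices for each of at most $b(k-1)$ nonempty blocks. ■

The bounds of [10] now follow by substitution.

**Corollary 1** *The algorithm of Theorem 5 achieves ratio $k^2-k+1$ for every $k\ge2$, and ratio $k(2\log_5(k-1))^2+1$ for every $k\ge13$.*

PROOF: For the first bound take $a=1$ and $b=k-1$. For the second, put $q=2\log_5(k-1)$; we need $ab\le q^2$. If $13\le k\le20$, then $q>3$ and we take $a=b=3$. If $21\le k\le35$, then $q>3.5$ and we take $a=3$, $b=4$. If $k\ge36$, take $a=b=\lfloor q\rfloor\ge4$. Then
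$$\binom{2a}{a}>5^{(a+1)/2}>k-1.$$
The first inequality holds at $a=4$, and persists because $\binom{2a}{a}$ at least triples when $a$ increases by one. ■

## 6 Improved Algorithm for the Max Problem

We now save a logarithmic factor, at the price of solving linear programs. Costs are assumed rational. We combine the relaxation of Lenstra, Shmoys and Tardos [12] with a weighted form of the cup game of Dietz and Sleator [9]. The averaging in Lemma 3 is adapted from the usual analysis of such games; see also [1, 6].

A *fractional cover* assigns $x(v)\in[0,1]$ to each unqueried vertex, with total at least $1$ on every open edge. Its *load* is the least $T$ such that $\sum_{v\in V_j}w(v)x(v)\le T$ for all $j$, and $w(v)\le T$ whenever $x(v)>0$. A cover of minimum load is found by solving one linear program for each choice of the largest permitted cost. By Lemma 1, the indicator of the unqueried part of $S$ is a cover, so the minimum load is at most $\mathrm{OPT}$.

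Give every vertex a *height*, initially $0$. While some edge is open, perform the next round $t=1,2,\dots$ as follows.

1. Find a fractional cover $x$ of minimum load, and add $x(v)$ to the height of each unqueried $v$. Let $T_t$ be the largest load found in rounds $1,\dots,t$.
2. Each processor queries its unqueried vertices of positive height, highest first. It starts no further query once it has spent time at least $T_t$ in this round, or has run out of such vertices.

A vertex of positive height costs at most $T_t\le\mathrm{OPT}$, so a round takes time at most $2\,\mathrm{OPT}$. Write $H_R=1+\frac12+\dots+\frac1R$, with $H_0=0$.

**Lemma 3** *After round $R$, every unqueried vertex has height at most $H_R$.*

PROOF: Let $v\in V_j$ be unqueried and of positive height after round $R$. Let $s\le R$ be the last round that began with all unqueried vertices of $V_j$ at height zero. In each round $t$ with $s\le t\le R$, processor $j$ did not run out of vertices, so it spent time at least $T_t$.

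For such $t$, let $A_t$ consist of $v$ and the vertices that processor $j$ queries in rounds $t,\dots,R$, and put $A_{R+1}=\{v\}$. Since the $T_t$ are nondecreasing, $w(A_t)\ge(R-t+1)T_t$. Let $\mu_t$ be the cost-weighted average height of $A_t$ after $t-1$ rounds, so that $\mu_s=0$.

Adding $x$ in round $t$ raises the average of $A_t$ by at most $T_t/w(A_t)$. The queries of that round then remove the highest members of $A_t$ and leave $A_{t+1}$, which cannot raise the average. Thus
$$\mu_{t+1}\le\mu_t+\frac1{R-t+1},$$
and the height of $v$ is $\mu_{R+1}\le H_R$. ■

**Theorem 6** *For rational costs, the max problem has a deterministic polynomial-time algorithm with ratio $4k(1+\ln 2k)$.*

PROOF: If round $R$ is performed, some edge is open at the start of each of the rounds $1,\dots,R$. Its vertices therefore collect total height at least $R$. Each of them has height at most $H_{R-1}$ before its last increase, by Lemma 3, and so at most $1+H_{R-1}\le2+\ln R$ after it. Applying $\ln y\le y-1$ to $y=R/2k$ gives
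$$R\le k(2+\ln R)\le k(1+\ln 2k)+R/2.$$
So there are at most $2k(1+\ln 2k)$ rounds, each taking time at most $2\,\mathrm{OPT}$. ■

## 7 Open Problems

With unlimited computation, ratio $k$ is attainable for the max problem. One repeatedly queries the fastest set of unqueried vertices that meets all open edges. There are at most $k$ such batches, and by Lemma 1 each takes time at most $\mathrm{OPT}$. Can a deterministic polynomial-time algorithm achieve ratio $O(k)$? Can it achieve $2k-1$, which would extend the ratio $3$ for two processors?

## References

[1] M. Adler, P. Berenbrink, T. Friedetzky, L. A. Goldberg, P. Goldberg, and M. Paterson, "A proportionate fair scheduling rule with good worst-case performance", SPAA 2003.

[2] J. D. Andersson and R. Pagh, "A smooth binary mechanism for efficient private continual observation", NeurIPS 2023; arXiv:2306.09666.

[3] R. Bar-Yehuda and S. Even, "A linear-time approximation algorithm for the weighted vertex cover problem", J. Algorithms 2 (1981) 198–203.

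[4] J. L. Bentley and J. B. Saxe, "Decomposable searching problems I: Static-to-dynamic transformation", J. Algorithms 1 (1980) 301–358.

[5] B. Bollobás, *Extremal Graph Theory*, Academic Press, 1978.

[6] M. A. Bender, M. Farach-Colton, and W. Kuszmaul, "Achieving optimal backlog in multi-processor cup games", STOC 2019; arXiv:1904.02861.

[7] R. Bruce, M. Hoffmann, D. Krizanc, and R. Raman, "Efficient update strategies for geometric computing with uncertainty", Theory of Computing Systems 38 (2005) 411–423.

[8] R. Carmo, T. Feder, Y. Kohayakawa, E. Laber, R. Motwani, L. O'Callaghan, R. Panigrahy, and D. Thomas, "Querying priced information in databases: The conjunctive case", ACM Trans. Algorithms 3 (2007).

[9] P. F. Dietz and D. D. Sleator, "Two algorithms for maintaining order in a list", STOC 1987.

[10] T. Feder, R. Motwani, L. O'Callaghan, R. Panigrahy, and D. Thomas, "Online distributed predicate evaluation", manuscript, December 2003.

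[11] E. Laber, O. Parekh, and R. Ravi, "Randomized approximation algorithms for query optimization problems on two processors", ESA 2002, LNCS 2461, 649–661.

[12] J. K. Lenstra, D. B. Shmoys, and É. Tardos, "Approximation algorithms for scheduling unrelated parallel machines", Mathematical Programming 46 (1990) 259–271.
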